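# A short proof of the moment-expansion error bound in robust optimal control

Claude

*Autonomous unpublished manuscript*

## Summary

This paper revisits the error estimate of Houska, Li, and Chachuat for nonlinear dynamic systems with affine time-varying uncertainty: the moments of the uncertainty up to order $N$ determine the state to within $O(1/\sqrt N)$. We give a short, self-contained proof with an explicit constant, using one cosine expansion and Gronwall's inequality. It applies to Legendre and Chebyshev moments and, more generally, to orthogonal polynomials whose weight is at most a multiple of the Chebyshev weight. We assume a mean-square bound on the uncertainty, an integrable Lipschitz modulus for the drift, and bounded variation of the input matrix divided by the weight. Counterexamples show that the rate can fail for arbitrary bases, for rough weights, and without a common bound on the uncertainty. For an arbitrary complete basis with a bounded weight, we prove convergence without a rate. We also recover the convergence of the robust control approximations for regular problems with uniformly accurate enclosures.

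**KEYWORDS**

cosine expansion, moment expansion, robust optimal control, time-varying uncertainty

## 1 | INTRODUCTION

A worst-case optimal control must satisfy its constraints for every disturbance in an infinite-dimensional set. Discretizing the disturbance makes this set finite-dimensional, but the guarantee is lost unless the neglected part is accounted for. Set propagation keeps the guarantee, often at the price of considerable conservatism. Houska, Li, and Chachuat [1] combined the two approaches by treating finitely many moments of the disturbance as parameters and enclosing the effect of the remainder. Their main result [1, Theorem 1] states that this effect has diameter $O(1/\sqrt N)$ at expansion order $N$.

Existing work related to this estimate falls into two groups. The first concerns dynamic systems. The proof in [1] projects the state onto a direction, imports a strong Lipschitz estimate from a theory of optimization in Hilbert space [2, Theorem 1 and Example 5], and returns to the diameter through support functions. That theory, together with the branch-and-lift analysis [3], is the closest earlier work. We owe to [2] the idea of using Gronwall's inequality to reduce the state error to the running integral of the input error. Finitely parameterized disturbances with rigorous error bounds have also been used over short time steps for differential inclusions [4].

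The second group belongs to approximation theory. The $O(1/n)$ decay of the Fourier and Chebyshev coefficients of a function of bounded variation is classical [5,6]. Mean-square error bounds for Legendre expansions of such functions are available too, by way of a Bernstein-type inequality for the Legendre polynomials [7]. Chebyshev coefficient decay is combined with the Cauchy–Schwarz inequality in moment matching for probability distributions [8], and the order $N^{-1/2}$ appears in the recovery of an antiderivative from Chebyshev coefficients [9].

The contribution of this paper is a direct proof that needs none of these results as an input. The residual of a polynomial moment expansion is orthogonal to *every* polynomial of degree at most $N$. It can therefore be tested against a truncated cosine series, whichever orthogonal family defines the moments. This removes the need for Hilbert-space regularity theory, support functions, and estimates on the basis polynomials. What remains is one integration by parts, Parseval's identity, and the inequalities of Cauchy–Schwarz and Gronwall. Each step is classical, and we claim only their arrangement.

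One qualification is needed. Read literally, with any orthogonal basis, any bounded positive weight, and uncertainty sets that are only pointwise compact, the statement in [1] is false. Section 2 gives precise assumptions, which cover both bases named in [1] and every smooth positive weight. Section 3 proves the estimate and then treats arbitrary bases. Section 4 derives the consequence for robust optimal control, and Section 5 presents a sharpness example and the counterexamples.

## 2 | PROBLEM FORMULATION AND PRELIMINARIES

We consider the dynamic system
$$
\dot x(t)=a(x(t),u(t))+B(t)w(t),\qquad x(0)=x_0\in\mathbb R^{n_x},\qquad t\in[0,T], \tag{1}
$$
with a measurable control $u\in\mathcal U$ and a disturbance $w\in\mathcal W$. Its solution is denoted by $\xi[t,u,w]$. The symbol $|\cdot|$ stands for the Euclidean norm of a vector and the Frobenius norm of a matrix. Given an integrable weight $\mu>0$ on $(0,T)$, we write
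$$
\|v\|_\mu^2:=\int_0^T|v(\tau)|^2\mu(\tau)\,d\tau ,
$$
and we drop the subscript for the unweighted $L_2$-norm.

### 2.1 | Moments and discretization error sets

Let $\Phi_0,\Phi_1,\dots$ be orthonormal with respect to $\mu$. The disturbances with prescribed moments $\sigma=(\sigma_0,\dots,\sigma_N)$ form the set
$$
\mathcal W_N(\sigma):=\Big\{w\in\mathcal W\ \Big|\ \int_0^T w\,\Phi_i\,\mu\,d\tau=\sigma_i,\ i=0,\dots,N\Big\},
$$
and $\Omega_N$ collects those $\sigma$ for which this set is nonempty. We put
$$
w_N:=\sum_{i=0}^N\sigma_i\Phi_i,\qquad \zeta_N[t,u,\sigma]:=\xi[t,u,w_N],
$$
and define the discretization error set
$$
E_N(t,u,\sigma):=\{\xi[t,u,w]-\zeta_N[t,u,\sigma]\mid w\in\mathcal W_N(\sigma)\}.
$$
The sign is opposite to that in [1], so that the true state lies in $\zeta_N+E_N$. The quantity to be estimated, for a given $u$, is
$$
D_N:=\sup_{t\in[0,T],\ \sigma\in\Omega_N}\operatorname{diam}E_N(t,u,\sigma).
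$$
It measures how far apart two trajectories with the same disturbance moments can be, and so can be defined without reference to $\zeta_N$.

### 2.2 | Assumptions

**Assumption 1.** There is an $R<\infty$ such that $\|w\|_\mu\le R$ for all $w\in\mathcal W$.

This holds if the disturbances take values in a common bounded set. It also holds if $\mu$ is bounded and $\mathcal W$ is bounded in $L_2$.

**Assumption 2.** The function $a$ is continuous. For the given control $u$, the function $a(0,u(\cdot))$ is integrable, and
$$
|a(x,u(t))-a(y,u(t))|\le\ell(t)\,|x-y|\quad\text{for all }x,y,t,\qquad\text{with } L:=\int_0^T\ell\,d\tau<\infty .
$$

This is the global Lipschitz condition of [1], with its dependence on $u$ made explicit. It makes (1) uniquely solvable whenever $Bw$ is integrable. The integrability of $\ell$ cannot simply be omitted: for $a(x,u)=u^4x$, $u(t)=t^{-1/4}$, $w=0$, and $x_0=0$, every function $x(t)=ct$ solves (1).

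**Assumption 3.** Each $\Phi_i$ is a polynomial of degree $i$, and
$$
\kappa:=\sup_{0<t<T}\mu(t)\sqrt{t(T-t)}<\infty .
$$
Moreover, $K:=B/\mu$ extends to a function of bounded variation on $[0,T]$. We set $V:=|K(T)|+\operatorname{Var}_{[0,T]}K$.

If $B$ is smooth, or merely of bounded variation, Assumption 3 holds in each of the following cases:

- the Legendre weight $\mu=1$, with $\kappa=T/2$;
- the Chebyshev weight $\mu(t)=(t(T-t))^{-1/2}$, with $\kappa=1$;
- any continuously differentiable positive weight on $[0,T]$.

Under Assumptions 1 and 3, both $Bw$ and $Bw_N$ are integrable, since $\int_0^T|Bv|\,d\tau\le V\|1\|_\mu\|v\|_\mu$.

## 3 | MOMENT EXPANSION WITH AN EXPLICIT ERROR ESTIMATE

The following theorem gives the estimate of [1, Theorem 1]. It bounds the distance of the error set from the origin as well as its diameter.

**Theorem 1.** *Let Assumptions 1–3 hold. Then, for all $N\ge1$, $\sigma\in\Omega_N$, $w\in\mathcal W_N(\sigma)$, and $t\in[0,T]$,*
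$$
\big|\xi[t,u,w]-\zeta_N[t,u,\sigma]\big|\le r_N:=e^{L}RV\sqrt{\frac{2\kappa}{\pi N}} . \tag{2}
$$
*In particular, $D_N\le C/\sqrt N$ with $C=2e^LRV\sqrt{2\kappa/\pi}$.*

*Proof.* Since $w_N$ is the $\mu$-orthogonal projection of $w$, the residual $v:=w-w_N$ satisfies $\|v\|_\mu\le R$ and is $\mu$-orthogonal to all polynomials of degree at most $N$.

Substitute $\tau=T(1-\cos\theta)/2$ with $\theta\in[0,\pi]$. Then $\cos n\theta$ is a polynomial of degree $n$ in $\tau$, and $\mu\,d\tau=\mu\sqrt{\tau(T-\tau)}\,d\theta\le\kappa\,d\theta$. Fix $t$, let $\varphi$ be the corresponding angle, and put $k:=\mathbf 1_{[0,t]}K$. For $n\ge1$, integration by parts gives
$$
k_n:=\int_0^\pi k\cos n\theta\,d\theta=\frac1n\Big(K(t)\sin n\varphi-\int_0^\varphi\sin n\theta\,dK\Big).
$$
Hence $|k_n|\le(|K(t)|+\operatorname{Var}_{[0,t]}K)/n\le V/n$.

Let $p$ be the cosine series of $k$ truncated at frequency $N$. Its entries are polynomials in $\tau$ of degree at most $N$, and Parseval's identity yields
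$$
\|k-p\|_\mu^2\le\kappa\int_0^\pi|k-p|^2\,d\theta=\frac{2\kappa}{\pi}\sum_{n>N}|k_n|^2\le\frac{2\kappa V^2}{\pi N}.
$$
By orthogonality and the Cauchy–Schwarz inequality,
$$
\Big|\int_0^tBv\,d\tau\Big|=\Big|\int_0^T(k-p)\,v\,\mu\,d\tau\Big|\le RV\sqrt{\frac{2\kappa}{\pi N}} .
$$
Finally, subtracting the integral forms of (1) shows that $\delta:=\xi[\cdot,u,w]-\xi[\cdot,u,w_N]$ satisfies
$$
|\delta(t)|\le\int_0^t\ell\,|\delta|\,d\tau+\Big|\int_0^tBv\,d\tau\Big| \qquad\text{for all } t\in[0,T], \tag{3}
$$
and Gronwall's inequality gives (2). ∎

The constant depends on the control only through $L$. It is therefore uniform over $\mathcal U$ whenever $L$ is, for instance if $a$ is Lipschitz in $x$ uniformly in $u$.

Theorem 1 does not depend on the next result, which addresses the remaining generality of [1], namely arbitrary bases and arbitrary bounded weights. For bounded $\mu$, let $Q_N$ be the orthogonal projection of the unweighted space $L_2$ onto the orthogonal complement of $\operatorname{span}\{\mu\Phi_0,\dots,\mu\Phi_N\}$. Applying it entrywise, we define
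$$
\rho_N:=\max_{t\in[0,T]}\big\|Q_N(\mathbf 1_{[0,t]}B)\big\| .
$$

**Proposition 1.** *Let Assumption 2 hold, let $\mu$ be bounded, and let $B\in L_2$. Let $\{\Phi_i\}$ be any $\mu$-orthonormal system, and suppose that $\|w\|\le R$ for all $w\in\mathcal W$. Then:*

1. *$D_N\le2e^LR\rho_N$.*
2. *If the system is complete, then $\rho_N\to0$, and hence $D_N\to0$.*
3. *If $\mathcal W$ is the whole ball $\{\|w\|\le R\}$, then $D_N\ge 2R\rho_N/\big((1+L)\sqrt{n_x}\big)$.*

*Proof.* For $w,w'\in\mathcal W_N(\sigma)$, the difference $v=w-w'$ satisfies $Q_Nv=v$ and $\|v\|\le2R$. Thus
$$
\Big|\int_0^tBv\,d\tau\Big|=\Big|\int_0^TQ_N(\mathbf 1_{[0,t]}B)\,v\,d\tau\Big|\le2R\rho_N .
$$
Inequality (3) holds for $\delta=\xi[\cdot,u,w]-\xi[\cdot,u,w']$, and Gronwall's inequality proves the first claim.

For the second claim, a function in $L_2$ that is orthogonal to all $\mu\Phi_i$ has finite $\mu$-norm and vanishing moments, so it is zero. The continuous functions $t\mapsto\|Q_N(\mathbf 1_{[0,t]}B)\|$ therefore decrease pointwise to zero. By Dini's theorem, they do so uniformly.

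For the third claim, we may assume $\rho_N>0$. Choose $t$ and a row $q$ of $Q_N(\mathbf 1_{[0,t]}B)$ with $\|q\|\ge\rho_N/\sqrt{n_x}$. Put $v=Rq^{\mathsf T}/\|q\|$, so that $\pm v\in\mathcal W_N(0)$. The difference $\delta=\xi[\cdot,u,v]-\xi[\cdot,u,-v]$ is bounded by $D_N$, and the integral form of (1) gives
$$
2R\|q\|\le2\Big|\int_0^tBv\,d\tau\Big|\le|\delta(t)|+\int_0^t\ell\,|\delta|\,d\tau\le(1+L)D_N. \qquad ∎
$$

When $\mathcal W$ is an $L_2$-ball of positive radius, the rate $O(1/\sqrt N)$ thus holds if and only if $\rho_N=O(1/\sqrt N)$, regardless of the drift. This condition is met, for example, by the trigonometric basis ordered by frequency, with $\mu=1$ and $B$ of bounded variation. Indeed, integration by parts again bounds the $n$th Fourier coefficients of $\mathbf 1_{[0,t]}B$ by $O(1/n)$, uniformly in $t$.

## 4 | ROBUST OPTIMAL CONTROL VIA MOMENT EXPANSION

For completeness, we derive the convergence result [1, Theorem 2]. The argument follows [1], with the required uniformity in $u$ made explicit. Given a terminal cost $m$ and path constraints $g_i$, let
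$$
J(u):=\sup_{w\in\mathcal W}m(\xi[T,u,w]),\qquad \Gamma(u):=\sup_{i,\ t\in[0,T],\ w\in\mathcal W}g_i(\xi[t,u,w],u(t)).
$$
The robust optimal control problem is
$$
\inf_{u\in\mathcal U}J(u)\quad\text{s.t.}\quad\Gamma(u)\le0. \tag{4}
$$
Its conservative approximation uses enclosures $\overline E_N\supseteq E_N$. It also uses upper bounds $\overline F_0^N(u,\sigma)$ for $m$ on $\zeta_N+\overline E_N$ at time $T$, and $\overline F_i^N(t,u,\sigma)$ for $g_i(\cdot,u(t))$ on $\zeta_N+\overline E_N$ at time $t$. With $\overline J_N:=\sup_\sigma\overline F_0^N$ and $\overline\Gamma_N:=\sup_{i,t,\sigma}\overline F_i^N$, the approximation reads
$$
\inf_{u\in\mathcal U}\overline J_N(u)\quad\text{s.t.}\quad\overline\Gamma_N(u)\le0. \tag{5}
$$

**Assumption 4.** There are constants $\overline C,G,c$, independent of $N,t,u,\sigma$, with the following properties. The enclosures satisfy $\operatorname{diam}\overline E_N\le\overline C/\sqrt N$. The functions $m$ and $g_i(\cdot,u(t))$ are $G$-Lipschitz on the respective sets $\zeta_N+\overline E_N$. Each upper bound exceeds the corresponding supremum by at most $c\operatorname{diam}\overline E_N$.

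Theorem 1 supplies such enclosures if a single $L$ serves all $u\in\mathcal U$. One may take for $\overline E_N$ the closed ball of radius $r_N$ about the origin. If $m$ and $g_i$ are $G$-Lipschitz on the translated balls, Assumption 4 then holds with
$$
\overline F_0^N=m(\zeta_N)+Gr_N,\qquad \overline F_i^N=g_i(\zeta_N,u(t))+Gr_N .
$$

**Definition 1.** Let $\mathcal V(\eta):=\inf\{J(u)\mid u\in\mathcal U,\ \Gamma(u)\le-\eta\}$. Problem (4) is called *regular* if $\mathcal V(0)$ is finite and there is a $\Lambda\ge0$ such that $\mathcal V(\eta)\le\mathcal V(0)+\Lambda\eta$ for all sufficiently small $\eta>0$.

**Theorem 2.** *Let Assumptions 1–4 hold for all $u\in\mathcal U$, let problem (4) be regular, and put $\eta_N:=(G+c)\overline C/\sqrt N$. For all sufficiently large $N$ and every $\varepsilon>0$, problem (5) has $\varepsilon$-suboptimal solutions. Each of them is feasible and $\big(\varepsilon+(1+\Lambda)\eta_N\big)$-suboptimal for problem (4).*

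*Proof.* If $w\in\mathcal W_N(\sigma)$, the state $\xi$ lies in $\zeta_N+\overline E_N$. Assumption 4 therefore gives $m(\xi)\le\overline F_0^N\le m(\xi)+\eta_N$, and likewise for each $g_i$. The nonempty sets $\mathcal W_N(\sigma)$, $\sigma\in\Omega_N$, partition $\mathcal W$, so
$$
J\le\overline J_N\le J+\eta_N,\qquad\Gamma\le\overline\Gamma_N\le\Gamma+\eta_N .
$$
Hence every control feasible for (5) is feasible for (4), and every control with $\Gamma(u)\le-\eta_N$ is feasible for (5). For large $N$, the optimal value of (5) thus lies between $\mathcal V(0)$ and
$$
\mathcal V(\eta_N)+\eta_N\le\mathcal V(0)+(1+\Lambda)\eta_N .
$$
This value is finite, so $\varepsilon$-suboptimal solutions exist. Their suboptimality bound for (4) follows from $J\le\overline J_N$. ∎

## 5 | ANALYTICAL CASE STUDY

All examples concern the scalar integrator $\dot x=w$, $x(0)=0$. We write $P_n$ for the Legendre polynomials on $[-1,1]$. The first example shows that the rate in Theorem 1 cannot be improved under its assumptions.

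**Example 1 (sharpness).** Take $T=2$, Legendre moments, and the unit ball of $L_2$ as $\mathcal W$. For odd $n\ge3$, we have the standard formulas
$$
\int_{-1}^0P_n\,ds=-\frac{P_{n-1}(0)}{n+1},\qquad |P_{n-1}(0)|=2^{1-n}\binom{n-1}{(n-1)/2}\ge\frac1{\sqrt{2(n-1)}} .
$$
Since $\Phi_n(t)=\sqrt{n+1/2}\,P_n(t-1)$, the squared $n$th coefficient of $\mathbf 1_{[0,1]}$ is at least $1/(2(n+1)^2)$. Summing over odd $n>N$ gives $\rho_N^2\ge1/(4(N+3))$. Proposition 1 and Theorem 1 now yield
$$
\frac1{\sqrt{N+3}}\le D_N\le\frac{1.6}{\sqrt N}\qquad(N\ge1).
$$

The other three examples satisfy Assumptions 1–3 of [1] as written, and each has a complete orthogonal basis with a bounded positive weight. In each of them, the estimate $D_N=O(1/\sqrt N)$ fails.

**Example 2 (arbitrary bases).** Take $T=\pi$, $\mu=1$, and $|w(t)|\le1$. Enumerate the normalized cosine basis so that $\cos nt$ has index $n^4$ for each even $n\ge2$, with the other cosines filling the remaining indices. For such $n$ and $N=n^4-1$, the disturbances $\pm\cos nt$ lie in $\mathcal W_N(0)$. Their states at $t=\pi/(2n)$ differ by $2/n$, so $D_N\ge2(N+1)^{-1/4}$.

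**Example 3 (rough weights).** Take $T=2$, $t=1-\cos\theta$, and $|w(t)|\le3$. Use the orthonormal polynomials for the continuous weight given by
$$
\frac1\mu=2+\sum_{j\ge1}2^{-j}\cos(8^j\theta)\in[1,3].
$$
For $n=8^j$, let $w=\mu^{-1}\sin\theta\cos n\theta$. Then
$$
w\,\mu\,dt=\Big(\tfrac12\cos n\theta-\tfrac14\cos(n-2)\theta-\tfrac14\cos(n+2)\theta\Big)\,d\theta ,
$$
so $\pm w\in\mathcal W_N(0)$ for $N=n-3$. Multiplying by $1/\mu$ and integrating gives $\int_0^2w\,dt=2^{-j}\pi/4$. Consequently, $D_N\ge\frac\pi2(N+3)^{-1/3}$ for these $N$.

**Example 4 (pointwise compactness only).** Take $T=1$ and Legendre moments. Let $\mathcal W$ consist of the $L_2$-functions with $w(0)=0$ and $|w(t)|\le t^{-2}$ for $t>0$. For $0<h\le1/3$, define
$$
w(t)=(3h)^{-2}P_{N+1}\big((t-2h)/h\big)\quad\text{on }[h,3h],
$$
and $w=0$ elsewhere. Then $\pm w\in\mathcal W_N(0)$, while $\max_t|x(t)|$ is a positive multiple of $1/h$. Letting $h\to0$ shows that $D_N=\infty$ for every $N$.

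## 6 | CONCLUSIONS

This paper has given an elementary proof of the $O(1/\sqrt N)$ moment-expansion estimate for uncertainty-affine systems under Assumptions 1–3 (Theorem 1). A single truncated cosine series serves Legendre moments, Chebyshev moments, and all other weights covered by these assumptions, and it provides an explicit constant. For other complete bases with bounded weights, convergence persists under an $L_2$-bound on the uncertainty (Proposition 1), although the rate may be slower. For regular problems with uniformly accurate enclosures, the rate carries over to the robust optimal value (Theorem 2). The constant contains the Gronwall factor $e^L$, so the ellipsoidal enclosures of [1] may well be tighter in computations.

## REFERENCES

1. Houska B, Li JC, Chachuat B. Towards rigorous robust optimal control via generalized high-order moment expansion. *Optim Control Appl Methods.* 2018;39:489–502.
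2. Houska B, Chachuat B. Global optimization in Hilbert space. *Math Program.* 2019;173:221–249.
3. Houska B, Chachuat B. Branch-and-lift algorithm for deterministic global optimization in nonlinear optimal control. *J Optim Theory Appl.* 2014;162:208–248.
4. Zivanovic Gonzalez S, Collins P, Geretti L, Bresolin D, Villa T. Higher order method for differential inclusions. arXiv:2001.11330; 2020.
5. Zygmund A. *Trigonometric Series.* 2nd ed. Cambridge: Cambridge University Press; 1959.
6. Trefethen LN. *Approximation Theory and Approximation Practice.* Philadelphia, PA: SIAM; 2013.
7. Wang H. New error bounds for Legendre approximations of differentiable functions. arXiv:2111.03833; 2021.
8. Musco C, Musco C, Rosenblatt L, Singh AV. Sharper bounds for Chebyshev moment matching, with applications. arXiv:2408.12385; 2024.
9. Volynets Y. Recovery of iterated antiderivatives from noisy Chebyshev coefficients and boundary moments. arXiv:2612.28326; 2026.
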